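# The Cost of Teaching in Cooperative Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In cooperative inverse reinforcement learning (CIRL), a human may give up reward in order to teach a robot what she wants. We ask how much she must give up. The *cost of teaching* is the regret, over $T$ rounds, of the best policy pair against a team whose robot already knows the reward. For rewards linear in $d$ features, spelling out the parameter costs $O(d\ln T)$. We show that $O(d\ln\ln T)$ suffices in every game of bounded span. For regular ergodic games, which include all semialgebraic ergodic games, we find the exact constant. The cost is
$$\Big(\mathbb E\Big[\frac{\Delta(\theta)}{\ln(1+2/m(\theta))}\Big]+o(1)\Big)\ln\ln T,$$
where $\Delta$ is the price of the human's cheapest deviation and $m$ is the rank of the Hessian of the optimal average reward. This cost is attained by a human who almost always acts as an expert and teaches through the timing of the exceptions. In nondegenerate repeated games, a robot that keeps only feature counts, as maximum-entropy IRL does, has polynomial regret however well it is taught.

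## 1 Introduction

"*The dog did nothing in the night-time.*" "*That was the curious incident.*" In Conan Doyle's *Silver Blaze*, Holmes learns from a signal that was never sent. A robot can learn in the same way. If its teacher might have interrupted her work to make a point, then each round in which she carries on tells it something, and costs her nothing.

Hadfield-Menell, Dragan, Abbeel and Russell (2016) introduced CIRL to model such teaching. They showed by example that demonstration by expert (DBE) can be suboptimal, because the human may prefer a worse action that is more informative. Their result leaves open how often she should do this, and how much the pair loses because only one of them knows the objective.

A natural guess is $d\ln T$. Over $T$ rounds the robot needs each of $d$ parameters to inverse-polynomial accuracy, and each bit seems to need a costly action. The guess is too large by an exponential.

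**A doubly logarithmic cost.** Suppose the robot knows a scalar parameter to within $\varepsilon$ and loses $\varepsilon^2$ per round. The pair can then afford to wait $\varepsilon^{-2}$ rounds. By choosing in which of these rounds to deviate, the human reduces the uncertainty to $\varepsilon^3$. Each deviation therefore triples the number of known digits. Theorem 1 turns this idea into an $O(d\ln\ln T)$ bound that does not depend on the prior or on the numbers of states and actions.

**The exact constant.** Our main result, Theorem 2, determines the cost of teaching to first order, game by game. Its lower bound covers all policy pairs, including randomized ones and those in which the robot experiments. It also determines how often an optimal human departs from expert behavior. With one relevant parameter, she does so $(1+o(1))\log_3\ln T$ times.

**What the robot must notice.** The saving requires an exact record of when things happened. Theorem 3 gives the optimal polynomial rate for robots that keep only feature counts. Theorem 4 shows that noisy observation raises the cost to $\Theta(\ln T)$.

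## 2 Related Work

The closest work falls into three groups: assistance and teaching, communication through actions, and regret in sequential decisions.

**Assistance and teaching.** Malik et al. (2018) give a faster exact algorithm for CIRL. Fern et al. (2014) use our benchmark, an assistant that knows the goal. In their helper-action model they bound regret by the entropy of the goal distribution, or by the logarithm of the number of goals. For a discretized linear reward class, a bound of that form has order $d\ln T$. Chan et al. (2019) obtain logarithmic regret when the human is herself learning the rewards. Ananthakrishnan et al. (2026) obtain $\tilde O(\sqrt T)$ approximate regret when preferences change every round and the players must learn to coordinate. These are different models from the original CIRL game, which is the one we study. Machine teaching for IRL (Cakmak and Lopes, 2012; Brown and Niekum, 2019) minimizes the number of demonstrations rather than the reward lost. We know of no earlier sublogarithmic bound for general linear CIRL games, and no asymptotically exact one.

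**Communication through actions.** Gossner et al. (2006), Sokota et al. (2022) and Wu et al. (2025) study the trade-off between payoff and the information that actions carry. Our regime has zero communication rate and zero average loss, and the price of delay depends on what has already been sent. Encoding a message in the position of a costly symbol is classical pulse-position modulation; see Verdú (1990) and Dhulipala et al. (2010). Our codes apply that idea repeatedly.

**Regret in sequential decisions.** Kleinberg and Leighton (2003) use doubly exponential scales to prove $\Theta(\ln\ln T)$ regret for posted prices, and Liu et al. (2021) treat the contextual version. We borrow this kind of schedule. There the feedback rule is fixed, whereas our lower bound must handle every language the two players could agree on. Theorem 2 is modeled on the instance-dependent laws of Lai and Robbins (1985) and Burnetas and Katehakis (1997). The coordinates in Lemma 4(a) come from Minty (1962) and from Dudley's (1974) approximation of convex bodies.

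## 3 The Cost of Teaching

### 3.1 Formulation

**Definition 1.** A *linear CIRL game* between a human $\mathbf H$ and a robot $\mathbf R$ consists of:

- a state set $\mathcal S$ and an initial state $s_1$;
- actions $a\in\mathcal A^{\mathbf H}$ and $b\in\mathcal A^{\mathbf R}$, with $|\mathcal A^{\mathbf H}|\ge2$;
- transition probabilities $P(s'\mid s,a,b)$;
- a prior $\mu$ on a bounded Borel set $\Theta\subset\mathbb R^d$;
- a common reward $R(s,a,b;\theta)=\phi_0(s,a,b)+\theta\cdot\phi(s,a,b)$, with $\phi_0$ and $\phi$ bounded.

Only $\mathbf H$ sees $\theta\sim\mu$. In rounds $t=1,\dots,T$, the players see the state, act simultaneously, and then see each other's actions. As in the original model, $\mathbf R$ does not see rewards. Policies may depend on $T$, on the history, and on private or shared random seeds independent of $\theta$.

**Definition 2.** Let $V_T(\pi,\theta)$ be the expected total reward of a policy pair $\pi$, and let $V_T^*(\theta)$ be the optimum when both players know $\theta$. The *cost of teaching* is
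$$\mathrm{Cost}_T=\inf_\pi\ \mathbb E_{\theta\sim\mu}\,\mathrm{Reg}_T(\pi,\theta),\qquad \mathrm{Reg}_T(\pi,\theta)=V^*_T(\theta)-V_T(\pi,\theta).$$

A *stationary policy* is a map $\sigma:\mathcal S\to\mathcal A^{\mathbf H}\times\mathcal A^{\mathbf R}$. The game has *span at most $B$* if, for every $\theta\in\Theta$, the optimality equation
$$g(\theta)+h_\theta(s)=\max_{a,b}\big\{R(s,a,b;\theta)+\mathbb E[h_\theta(s')\mid s,a,b]\big\}\tag{1}$$
has a solution with $\sup h_\theta-\inf h_\theta\le B$, and a stationary policy $\sigma_\theta$ attains the maximum. Then $g(\theta)$ is the optimal average reward. Finite communicating games, such as navigation on a grid, have bounded span.

The *gap* of a joint action is
$$G_\theta(s,a,b)=g(\theta)+h_\theta(s)-R(s,a,b;\theta)-\mathbb E[h_\theta(s')\mid s,a,b]\ \ge0 .$$
We call $a_t$ an *expert action* if it minimizes $G_\theta(s_t,\cdot,b_t)$. When there is one state and the players' contributions to the reward add, this is the DBE condition.

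### 3.2 Structural Results for Optimal Teaching

All proofs are in the appendix.

**Theorem 1.** *Suppose a linear CIRL game has rewards in $[0,1]$ and span at most $B$. For every $T\ge2$ there is a policy pair $\pi$ such that, for all $\theta\in\Theta$,*
$$\mathrm{Reg}_T(\pi,\theta)\le 3d(B+5)\lceil\log_2\log_2T\rceil+2B+4 .$$

The exact constant requires more structure.

**Definition 3.** A linear CIRL game is *ergodic* if:

- $\mathcal S$ and $\mathcal A^{\mathbf H}$ are finite, and $\mathcal A^{\mathbf R}$ is a compact metric space;
- $P$, $\phi_0$ and $\phi$ are continuous in $b$, and $\mu$ has a density;
- there is an integer $D$ such that, after any history and under any play, the expected time until the next visit to any given state is at most $D$.

In an ergodic game, $g$ is a convex function on $\mathbb R^d$. By Alexandrov's theorem, it has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, §6.4). Define
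$$m(\theta)=\operatorname{rank}\nabla^2g(\theta),\qquad \beta(\theta)=\frac1{\ln(1+2/m(\theta))},$$
with $\beta=0$ when $m=0$. The rank counts the directions in which the optimal average features respond to a small change in $\theta$. The price of $\mathbf H$'s cheapest deviation from optimal joint play is
$$\Delta(\theta)=\min\{G_\theta(s,a',b):\ G_\theta(s,a,b)=0,\ a'\neq a\},$$
where the minimum is over $s,a,a',b$.

The game is *regular* if, for $\mu$-almost every $\theta$, either $m(\theta)=d$ or $g$ is $C^2$ with a Hessian of constant rank near $\theta$. Regularity holds whenever $\mathcal A^{\mathbf R}$, $P$, $\phi_0$ and $\phi$ are semialgebraic.

**Theorem 2.** *In every regular ergodic game,*
$$\lim_{T\to\infty}\frac{\mathrm{Cost}_T}{\ln\ln T}=\mathbb E_{\theta\sim\mu}\big[\Delta(\theta)\beta(\theta)\big].$$
*Without regularity, the right side is still a lower bound on the limit inferior. Both statements also hold for infinite-horizon discounted reward, with $T=1/(1-\gamma)$.*

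The factor $\beta$ describes the behavior of every optimal teacher.

**Corollary 1.** *In a regular ergodic game, take any policy pairs with expected regret $\mathrm{Cost}_T+o(\ln\ln T)$. Let $U_T$ be the number of non-expert actions. On the event $\Delta(\theta)>0$,*
$$U_T/\ln\ln T\to\beta(\theta)\quad\text{in probability.}$$

**Remark 1.** Whenever the constant in Theorem 2 is positive and $T$ is large, an always-expert human is thus suboptimal with every robot. Yet the optimal human is an expert in all but about $\beta(\theta)\ln\ln T$ rounds. This count depends on the game only through $m(\theta)$.

**Remark 2.** The order $d\ln\ln T$ in Theorem 1 is tight. Take one state and $a\in\{0,1\}$. Let $b$ range over the unit ball, let $\theta$ be uniform on it, and set
$$R=\tfrac12\mathbf 1\{a=0\}+\tfrac14\big(\theta\cdot b-\tfrac12|b|^2+\tfrac32\big).$$
Then $\Delta=1/2$ and $m=d$, so the constant is at least $d/4$. A fixed finite ergodic game has $m=0$ almost everywhere. However, restricting this example to a finite $T^{-1/2}$-net of robot actions lowers $V_T^*$ by only $O(1)$. So the order is also tight in the worst case over finite games.

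### 3.3 Robots That Lose the Timing

Call an ergodic game with one state a *repeated game*. It is *nondegenerate* if, with positive prior probability, $m(\theta)=d$ and all optimal joint actions use the same action of $\mathbf H$.

Fix features $\psi:\mathcal A^{\mathbf H}\to\mathbb R^p$. A robot is *$\psi$-counting* if its action in round $t$ depends only on $T$, $t$, its seed, and $\sum_{u<t}\psi(a_u)$. This covers a robot that models demonstrations as Boltzmann-distributed in these features and acts on its estimate or posterior, as in maximum-entropy IRL (Ziebart et al., 2008). Let $r$ be the dimension over $\mathbb Q$ of the rational span of the differences $\psi(a)-\psi(a')$. Note that $r\le|\mathcal A^{\mathbf H}|-1$.

**Theorem 3.** *In a nondegenerate repeated game, the least expected regret over all human policies and all $\psi$-counting robots is $\Theta\big(T^{d/(d+2r)}\big)$.*

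**Remark 3.** The lower bound holds for every rationality parameter of the IRL model, and for the human's exact best response. Better demonstrations alone cannot bring such a robot close to the CIRL optimum.

**Theorem 4.** *In a nondegenerate repeated game, suppose $\mathbf R$ sees $y_t\sim\Lambda(\cdot\mid a_t)$ in place of $a_t$, and $\mathbf H$ also sees $y_t$. Let $\Lambda$ be a finite memoryless channel whose entries are positive and whose rows are not all equal. Then the least expected regret is $\Theta(\ln T)$.*

## 4 A Worked Example

We adapt the office-supply game of Hadfield-Menell et al. A paperclip is worth $\theta$ and a staple $1-\theta$, with $\theta$ uniform on $[0,1]$. The human produces $(0,2)$, $(1,1)$ or $(2,0)$.

We make two changes. Both players now work in every round, and the robot's three options are joined by a curve. Its action $b\in[0,1]$ produces $(f(b),f(1-b))$, where $f(b)=110b-20b^2$. The choices $b=0,\frac12,1$ give the original options $(0,90)$, $(50,50)$ and $(90,0)$.

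The robot contributes $90(1-\theta)+(180\theta-70)b-20b^2$. Its best action is $(18\theta-7)/4$, clipped to $[0,1]$. Hence $m=1$ almost everywhere on $(7/18,11/18)$, and $m=0$ outside. The human's cheapest deviation is $(1,1)$, so $\Delta(\theta)=|2\theta-1|$. Finally,
$$\int_{7/18}^{11/18}|2\theta-1|\,d\theta=\frac2{81}.$$

| Human | Robot | Least regret |
|---|---|---|
| Expert | Any | $\Theta(T)$ |
| Any | Counts paperclips and staples ($r=1$) | $\Theta(T^{1/3})$ |
| Any | Counts each of the three actions ($r=2$) | $\Theta(T^{1/5})$ |
| Any | Sees the whole sequence with noise | $\Theta(\ln T)$ |
| Any | Sees the whole sequence | $(\frac2{81}+o(1))\log_3\ln T$ |

The first row holds because an expert reveals only the sign of $\theta-\frac12$, which does not determine the robot's best action. The other rows follow from Theorems 2–4.

## 5 Conclusion and Future Work

We determined how much reward an optimal CIRL pair loses because the objective starts out private. The loss is doubly logarithmic, and its constant depends on the price of a deviation and the rank of a Hessian.

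These are results about ideal coordination. The codes must be agreed in advance, we make no claim about computing them efficiently, and the limit in Theorem 2 may be approached very slowly. Theorem 4 shows that a fixed level of noise changes the rate. It remains open to find the exact constant for games that are only communicating, and to learn how much of the saving is available to players who must discover a code as they play.

## 6 Appendix: Proofs

### 6.1 Preliminaries

Write $X=\sum_{t\le T}G_\theta(s_t,a_t,b_t)$. Telescoping the definition of the gap gives, under any play,
$$\mathbb E\sum_{t\le n}\big(g(\theta)-R(s_t,a_t,b_t;\theta)\big)=\mathbb E\sum_{t\le n}G_\theta(s_t,a_t,b_t)+\mathbb E\,h_\theta(s_{n+1})-h_\theta(s_1).\tag{2}$$
Gaps are nonnegative and vanish under $\sigma_\theta$. Therefore
$$|V_T^*(\theta)-Tg(\theta)|\le B,\qquad \big|\mathrm{Reg}_T(\pi,\theta)-\mathbb E[X\mid\theta]\big|\le B.\tag{3}$$

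We use the following standard facts about ergodic games.

*Existence.* Optimal discounted values at two states differ by at most $2D\sup_{s,a,b}|R|$. Letting the discount tend to $1$ along a subsequence gives a solution of (1) for every $\theta\in\mathbb R^d$, with span bounded on $\Theta$ (Ross, 1968).

*Stationary policies.* Each $\sigma$ has a stationary distribution $\nu_\sigma\ge1/D$ and an average reward $g_\sigma(\theta)$ that is affine in $\theta$. Moreover $g=\max_\sigma g_\sigma$. The *loss* $\ell(\theta,\sigma)=g(\theta)-g_\sigma(\theta)$ equals $\sum_s\nu_\sigma(s)G_\theta(s,\sigma(s))$, so
$$\ell(\theta,\sigma)\le\max_sG_\theta(s,\sigma(s))\le D\,\ell(\theta,\sigma).\tag{4}$$

*Continuity.* Normalize $h_\theta(s_1)=0$. Stopping (2) on arrival at $s_1$ shows that $h_\theta(s)$ is the maximum over $\sigma$ of the expected sum of $R-g(\theta)$ on the way from $s$ to $s_1$. These sums are uniformly Lipschitz in $\theta$. Hence, for some $L$,
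$$|G_\theta(s,a,b)-G_{\theta'}(s,a,b)|\le L|\theta-\theta'|.\tag{5}$$
Gaps are also continuous in $b$. By compactness, $\Delta$ is lower semicontinuous, hence Borel, and is bounded on $\Theta$.

*Semialgebraic games.* If the data are semialgebraic, so is $g$, by the Tarski–Seidenberg theorem. Then $g$ is $C^2$ outside a closed null set. The sets on which its Hessian has a given rank are semialgebraic, so their boundaries are null (van den Dries, 1998). This gives regularity.

### 6.2 Proof of Theorem 1

Use the seminorm $\|v\|=\sup_{s,a,b}|v\cdot\phi(s,a,b)|$. Rewards and $g$ are $1$-Lipschitz in it, and $\Theta$ has diameter at most $1$. Put
$$w_k=2^{2^k},\qquad \varepsilon_k=2/w_k,\qquad K=\lceil\log_2\log_2T\rceil.$$
Then $\varepsilon_0=1$, $\varepsilon_{k+1}=\varepsilon_k/w_k$ and $\varepsilon_KT\le2$.

At the start of epoch $k=0,\dots,K-1$, the players share an estimate $\hat\theta\in\Theta$ with $\|\theta-\hat\theta\|\le\varepsilon_k$. Among the points of $\Theta$ within $\varepsilon_k$ of $\hat\theta$, take a maximal $\varepsilon_{k+1}$-separated set. A volume comparison, modulo the kernel of the seminorm, bounds its size by $(1+2w_k)^d\le w_k^{3d}$.

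The human names a member within $\varepsilon_{k+1}$ of $\theta$, using $3d$ digits from $\{1,\dots,w_k\}$. That member becomes the next estimate. To send the digit $i$, she follows $\sigma_{\hat\theta}$ for $i-1$ rounds and then plays a different action. The robot follows $\sigma_{\hat\theta}$ throughout the epoch.

Apply (2) with parameter $\hat\theta$. Relative to $g(\theta)$ per round, the first $i-1$ rounds lose at most $2\varepsilon_kw_k+B=4+B$ in expectation. The last round loses at most $1$. The same bound holds for a digit cut short by the horizon.

After the last epoch, the players follow the final estimate and lose at most $2\varepsilon_KT+B\le4+B$. Summing these losses and using $V_T^*\le Tg+B$ proves the theorem. ∎

### 6.3 The Lower Bound in Theorem 2

We first divide the parameters into pieces on which the cheap actions are common knowledge.

**Lemma 1.** *Fix $\eta>0$. Up to a null set, $\{\theta\in\Theta:m(\theta)\ge1,\ \Delta(\theta)>6\eta\}$ is a countable disjoint union of Borel sets $E$ with the following properties. The rank is a constant $m$ on $E$. There are constants $c,C>0$, a set $N\subset\mathcal S\times\mathcal A^{\mathbf R}$, and a default action $a^0(s,b)$, all depending on $E$, such that:*

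1. *For all $\sigma$ and $\varepsilon>0$, $\ \mu\{\theta\in E:\ell(\theta,\sigma)\le\varepsilon\}\le C\varepsilon^{m/2}$.*
2. *If $\theta\in E$ and $(s,b)\notin N$, then $G_\theta(s,a,b)\ge c$ for every $a$.*
3. *If $\theta\in E$, $(s,b)\in N$ and $a\ne a^0(s,b)$, then*
$$G_\theta(s,a,b)\ge\Delta(\theta)-3\eta>G_\theta(s,a^0(s,b),b).$$

*Proof.* A positive semidefinite matrix of rank $m$ has a positive definite principal submatrix on some set $I$ of $m$ coordinates. Let $\mathbb R^I$ be the corresponding coordinate subspace. By the Taylor expansion, almost every $\theta$ under consideration has such an $I$ and an integer $j$ with
$$g(\theta)+g(\theta+v)-2g(\theta+v/2)\ge|v|^2/j\qquad\text{for all }v\in\mathbb R^I,\ |v|\le1/j.$$
Partition so that, on each piece, $I$ and $j$ are fixed, the density is bounded, the diameter is at most $1/j$, and $\Delta$ varies by at most $\eta$.

Suppose $\theta$ and $\theta+v$ lie in one piece, $v\in\mathbb R^I$, and both have loss at most $\varepsilon$ under $\sigma$. Since $g_\sigma$ is affine and $\ell\ge0$,
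$$|v|^2/j\le\ell(\theta,\sigma)+\ell(\theta+v,\sigma)-2\ell(\theta+v/2,\sigma)\le2\varepsilon .$$
So every slice parallel to $\mathbb R^I$ of the set in property 1 has diameter at most $\sqrt{2j\varepsilon}$. Fubini's theorem gives property 1.

Let $G^{(1)}_\theta(s,b)\le G^{(2)}_\theta(s,b)$ be the two smallest values of $G_\theta(s,\cdot,b)$, counted with multiplicity. Both are continuous in $b$. Fix $\theta_0$ in a piece. Wherever $G^{(1)}_{\theta_0}=0$, we have $G^{(2)}_{\theta_0}\ge\Delta(\theta_0)$. By compactness, there is $c\in(0,\eta]$ such that
$$G^{(2)}_{\theta_0}\ge\Delta(\theta_0)-\eta\quad\text{on }N=\{G^{(1)}_{\theta_0}\le2c\}.$$
Let $a^0(s,b)$ be the first minimizer of $G_{\theta_0}(s,\cdot,b)$ in a fixed order.

If $\theta$ lies in the piece and within $c/L$ of $\theta_0$, then (5) changes each gap by at most $c$. This gives property 2 and the first inequality of property 3. On $N$, the default has gap at most $3c\le3\eta<\Delta(\theta)-3\eta$, which gives the second. Countably many such neighborhoods cover the piece. All three properties pass to subsets, so the cover can be made disjoint. ∎

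Given $E$, call round $t$ a *probe* if $(s_t,b_t)\notin N$. Call it a *signal* if $(s_t,b_t)\in N$ and $a_t\ne a^0(s_t,b_t)$. Probabilities below are over both $\theta$ and the play.

**Lemma 2.** *Fix $E$ as in Lemma 1 and $\alpha>0$, and put $\rho=1+2/m$. There are integers $K_T\sim\ln\ln T/\ln\rho$ such that, uniformly over policy pairs,*
$$\Pr\big(\theta\in E,\ X\le\alpha\ln\ln T,\ \text{fewer than }K_T\text{ signals}\big)\to0 .$$

*Proof.* Put $x=\alpha\ln\ln T$ and $w=\lceil\ln^2T\rceil$. Cut time into consecutive *windows* of $w$ rounds. By Markov's inequality, after any history, the next $2D$ rounds visit a given state with probability at least $1/2$. So the probability that some complete window misses some state is at most $T|\mathcal S|2^{-\Omega(w)}=o(1)$. Call an outcome *good* if $\theta\in E$, $X\le x$, and every complete window visits every state.

For a constant $q\ge3$ chosen below, define deadlines
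$$T_1=(\ln T)^q,\qquad T_k=T_1^{\rho^{k-1}},\qquad K_T=\max\{k:T_k\le T\}.$$
Then $K_T=1+\lfloor(\ln\ln T-\ln\ln T_1)/\ln\rho\rfloor$ has the stated growth. Summing the exponents gives
$$T_1\cdots T_{k-1}=(T_k/T_1)^{m/2}.\tag{6}$$

Let $F_k$ be the event that the outcome is good, the $i$th signal occurs by time $T_i$ for every $i<k$, and no $k$th signal occurs by time $T_k$. A good outcome with fewer than $K_T$ signals lies in some $F_k$ with $k\le K_T$.

*Few histories are possible.* Generate the transitions from independent uniform variables. Condition on these variables and on all seeds; the law of $\theta$ is still $\mu$. Now $s_t$ and $b_t$ are functions of the human's earlier actions. In particular, those actions determine whether round $t$ is a probe.

By induction on $t$, the history up to time $T_k$ is determined by two lists: the times and actions of the signals, and the human's actions at successive probes. On $F_k$ there are at most $x/c$ probes, so the second list can be padded to length $\lfloor x/c\rfloor$. As $\theta$ varies, the number of histories up to time $T_k$ that occur on $F_k$ is therefore at most
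$$|\mathcal A^{\mathbf H}|^{k-1+x/c}\;T_1\cdots T_{k-1}.\tag{7}$$

*Each history serves few parameters.* Fix one of these histories. It contains $J=\lfloor T_k/w\rfloor\ge T_k/(2w)$ complete windows. Let $\sigma_j(s)$ be the joint action at the first visit to $s$ in window $j$. By (4), $\ell(\theta,\sigma_j)$ is at most the total gap in that window.

If $\theta$ produces this history and has $X\le x$, then $\ell(\theta,\sigma_j)\le2x/J$ for at least half of the $j$. The measure of such $\theta\in E$ is thus at most
$$\frac2J\sum_{j\le J}\mu\{\theta\in E:\ell(\theta,\sigma_j)\le2x/J\}\le2C\Big(\frac{4xw}{T_k}\Big)^{m/2}.\tag{8}$$

Multiply (7) by (8), use (6), and remove the conditioning:
$$\Pr(F_k)\le2C\,|\mathcal A^{\mathbf H}|^{k-1+x/c}\,(4xw/T_1)^{m/2}.$$
We have $k-1+x/c\le(1/\ln\rho+\alpha/c)\ln\ln T$. So for large $T$ the bound is at most $(\ln T)^{C'-qm/2}$, where $C'$ does not depend on $q$. Choose $q$ with $qm/2\ge C'+1$. Then $\sum_{k\le K_T}\Pr(F_k)\le K_T/\ln T\to0$. ∎

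*Proof of the lower bound.* Take any sequence of policy pairs and fix $\alpha>\sup_\Theta\Delta\beta$. Consider a piece $E$. By Lemma 2 and property 3, outside an event of vanishing probability, $\theta\in E$ implies
$$X>\alpha\ln\ln T\quad\text{or}\quad X\ge K_T(\Delta(\theta)-3\eta).$$
The exceptional probability for $E$ is at most $\mu(E)$. By dominated convergence, the sum of these probabilities over all pieces also vanishes. Almost every remaining parameter has $\Delta\beta\le6\eta/\ln(1+2/d)$.

Since $\eta$ is arbitrary, $(\Delta\beta-X/\ln\ln T)^+\to0$ in probability. This variable is bounded, so
$$\mathbb E\big(\Delta\beta-X/\ln\ln T\big)^+\to0.\tag{9}$$
Together with (3), this gives $\liminf \mathrm{Cost}_T/\ln\ln T\ge\mathbb E[\Delta\beta]$. ∎

### 6.4 The Upper Bound in Theorem 2

An *$m$-dimensional chart* on a Borel set $E\subset\Theta$ is a bounded Borel map $z:E\to\mathbb R^m$ such that
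$$\ell(\theta,\sigma)\le|z(\theta)-z(\theta')|^2\quad\text{whenever }\theta,\theta'\in E\text{ and }\ell(\theta',\sigma)=0.$$

**Lemma 3.** *Suppose $E$ has an $m$-dimensional chart with $m\ge1$, and put $\rho=1+2/m$. For each $T\ge3$ there is a policy pair such that, uniformly over $\theta\in E$ and the initial state,*
$$\mathbb E[X\mid\theta]\le\Big(\sup_E\Delta+L\operatorname{diam}E\Big)\frac{\ln\ln T}{\ln\rho}+O(1).$$

*Proof.* Set $j_0=2m$ and $j_{k+1}=j_k+\lfloor(2j_k-k)/m\rfloor$. Then $j_{k+1}\ge\rho j_k-k/m-1$, so
$$j_k\rho^{-k}\ge2m-\sum_{i\ge0}(i/m+1)\rho^{-i-1}=2m-\tfrac{3m}4\ge m .$$
In particular $j_k\ge m+2k$, and the sequence increases. Let $K=\lceil\ln\ln T/\ln\rho\rceil$, so that $j_K\ge\ln T$.

The human first names the half-open dyadic cube of side $2^{-j_0}$ containing $z(\theta)$. Using two of her actions as bits, this takes $O(1)$ rounds.

At stage $k=0,\dots,K-1$, both players know the cube of side $2^{-j_k}$ containing $z(\theta)$. They use an agreed $\hat\theta\in E$ whose image lies in that cube. They also use an agreed tuple $(\hat s,a,a',b)$ attaining $\Delta(\hat\theta)$, and a stationary policy $\sigma$ with $\sigma(\hat s)=(a,b)$ whose gaps for $\hat\theta$ all vanish.

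The cube has $n_k=2^{m(j_{k+1}-j_k)}\le4^{j_k}2^{-k}$ subcubes of side $2^{-j_{k+1}}$. Suppose $z(\theta)$ lies in the $i$th. Both players follow $\sigma$, except that the human plays $a'$ at the $i$th visit to $\hat s$ in this stage. That deviation ends the stage and identifies the subcube.

The stage lasts at most $Dn_k$ rounds in expectation. By (4) and the chart property, each round before the deviation has gap at most $Dm4^{-j_k}$. These rounds therefore cost at most $D^2m2^{-k}$ in expectation, which is summable over $k$. By (5), the deviation costs at most $\Delta(\hat\theta)+L\operatorname{diam}E$.

After $K$ stages, the players follow an optimal policy for a representative of the final cube. Each later gap is at most $Dm4^{-j_K}\le Dm/T$. ∎

**Lemma 4.** *(a) The set of points of $\Theta$ where $g$ is differentiable has a $d$-dimensional chart.*

*(b) Suppose $g$ is $C^2$ near $\theta_0$ with a Hessian of constant rank $m\ge1$. Then some neighborhood of $\theta_0$ in $\Theta$ has an $m$-dimensional chart.*

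*Proof.* If $g$ is differentiable at $\theta'$ and $\ell(\theta',\sigma)=0$, then $g_\sigma$ is the tangent plane of $g$ at $\theta'$.

(a) By convexity and the inequality $u\cdot v\le|u+v|^2/4$,
$$\ell(\theta,\sigma)\le(\nabla g(\theta)-\nabla g(\theta'))\cdot(\theta-\theta')\le|z(\theta)-z(\theta')|^2,\qquad z(\theta)=\tfrac12\big(\theta+\nabla g(\theta)\big).$$
This map is bounded because $g$ is Lipschitz.

(b) Choose a set $I$ of $m$ coordinates on which $\nabla^2g(\theta_0)$ has a nonzero principal minor. Put $y(\theta)=(\partial_ig(\theta))_{i\in I}$ and $\Phi(\theta)=(y(\theta),\theta_{I^c})$. By the inverse function theorem, $\Phi$ maps a neighborhood of $\theta_0$ diffeomorphically onto a product of balls, with Lipschitz inverse. Take this neighborhood inside a ball on which the Hessian is bounded and has rank $m$.

The map $\nabla g\circ\Phi^{-1}$ has rank $m$, and its $I$-components are its first $m$ arguments. Its derivatives in the other arguments must therefore vanish. So $\nabla g$ depends only on $y$.

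Given $\theta$ and $\theta'$ in the neighborhood, let $\theta''=\Phi^{-1}(y(\theta'),\theta_{I^c})$. Then $\nabla g(\theta'')=\nabla g(\theta')$. A convex function has at most one supporting plane of each slope, so $g_\sigma$ is also tangent at $\theta''$. Hence
$$\ell(\theta,\sigma)\le C|\theta-\theta''|^2\le C'|y(\theta)-y(\theta')|^2.$$
Take $z=\sqrt{C'}\,y$. ∎

*Proof of the upper bound.* Fix $\eta>0$. By regularity and Lemma 4, $\mu$-almost all of $\Theta$ splits into countably many Borel pieces with the following properties. Each has diameter at most $\eta$, the rank $m$ is constant on it, and $\Delta$ varies on it by at most $\eta$. A piece with $m\ge1$ has an $m$-dimensional chart. A piece with $m=0$ lies in a ball where $g$ is affine, so one stationary policy is optimal throughout it.

Keep finitely many pieces of total mass at least $1-\eta$. Merge the others into one piece, and give it the chart of Lemma 4(a). The human names her piece in $O(1)$ rounds. The players then use Lemma 3, or the common optimal policy if $m=0$. By (3),
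$$\limsup_{T\to\infty}\frac{\mathrm{Cost}_T}{\ln\ln T}\le\mathbb E[(\Delta+\eta+L\eta)\beta]+\eta\,\frac{\sup_\Theta\Delta+L\operatorname{diam}\Theta}{\ln(1+2/d)}.$$
Let $\eta\to0$.

*Discounting.* Summation by parts shows that discounted regret is $\mathbb E\sum_t\gamma^{t-1}G_\theta(s_t,a_t,b_t)+O(1)$. Put $T=1/(1-\gamma)$. In Lemma 3, the bounds on the stages do not use the horizon, and the final gaps of size $O(1/T)$ have discounted sum $O(1)$. This gives the upper bound. For the lower bound, keep only the first $T'=\lfloor T/\ln T\rfloor$ rounds. Their weights are $1-o(1)$, and $\ln\ln T'\sim\ln\ln T$. ∎

*Proof of Corollary 1.* By (3) and Theorem 2, $\mathbb EX/\ln\ln T\to\mathbb E[\Delta\beta]$. With (9), this gives $X/\ln\ln T\to\Delta\beta$ in $L^1$.

Every non-expert action has gap at least $\delta(\theta)=\min_{s,b}G_\theta^{(2)}(s,b)$. This minimum is attained, and it is positive when $\Delta(\theta)>0$. So $U_T\le X/\delta(\theta)$, which settles the case $m(\theta)=0$.

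On a piece from Lemma 1, Lemma 2 gives at least $K_T$ signals outside an event of vanishing probability. By property 3, each signal is a non-expert action with gap at least $\Delta(\theta)-3\eta$. Hence
$$K_T\le U_T\le K_T+\frac{X-K_T(\Delta(\theta)-3\eta)}{\delta(\theta)}.$$
After division by $\ln\ln T$, the two bounds converge in probability to $\beta$ and $\beta+3\eta\beta/\delta(\theta)$. Let $\eta\to0$. ∎

### 6.5 Proofs of Theorems 3 and 4

With one state, gap and loss coincide, and we drop $s$ from the notation. By nondegeneracy, compactness, (5) and the proof of property 1, there are a set $E$ with $\mu(E)>0$, an action $a^*$, and constants $c,C>0$ such that
$$\mu\{\theta\in E:G_\theta(a,b)\le\varepsilon\}\le C\varepsilon^{d/2}\quad\text{for all }a,b,\varepsilon,\tag{10}$$
$$G_\theta(a,b)\ge c\quad\text{for all }\theta\in E,\ a\ne a^*,\ b.\tag{11}$$

*Proof of Theorem 3.* For the lower bound, condition on the seeds and let $x\ge1$. Suppose $\theta\in E$ and $X\le x$. By (11), at most $x/c$ human actions differ from $a^*$. The feature count before round $t$ is then $(t-1)\psi(a^*)$ plus a sum of at most $x/c$ differences. These differences generate a free abelian group of rank $r$, so the count has $O(x^r)$ possible values. The joint action in round $t$ therefore lies in a set of size $O(x^r)$ that does not depend on $\theta$.

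At least half the rounds have gap at most $2x/T$. Averaging (10) over rounds, as in (8), gives
$$\Pr(\theta\in E,\ X\le x)\le C'x^r(x/T)^{d/2}.$$
For $x=c'T^{d/(d+2r)}$ with $c'$ small, this is at most $\mu(E)/2$. Hence $\mathbb EX\ge x\mu(E)/2$ for large $T$.

The upper bound is trivial if $r=0$. Otherwise choose actions $e_0,\dots,e_r$ such that the differences $\psi(e_i)-\psi(e_0)$ are independent over $\mathbb Q$. Put $n=\lceil T^{d/(d+2r)}\rceil$. In the first $rn$ rounds, the human plays each of $e_1,\dots,e_r$ between $0$ and $n$ times, and $e_0$ otherwise. This yields $(n+1)^r$ distinct feature counts. She uses them to name a cell of diameter $O(n^{-r/d})$ in the chart of Lemma 4(a).

Let $(\hat a,\hat b)$ be optimal for an agreed representative of that cell. The human plays $\hat a$ from then on. After $O(n)$ rounds, the average feature vector is closer to $\psi(\hat a)$ than to any other value of $\psi$. From $t$ and the current count alone, the robot can then identify $\psi(\hat a)$, subtract $(t-1-rn)\psi(\hat a)$, recover the cell, and play $\hat b$. The regret is $O(n+Tn^{-2r/d})=O(T^{d/(d+2r)})$. ∎

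*Proof of Theorem 4.* Let $\mathsf P$ be the joint law of $\theta$, the seeds and $y_1,\dots,y_T$, conditional on $\theta\in E$. Under $\mathsf Q$, keep the law of $\theta$ and the seeds, but draw the $y_t$ independently from $\Lambda(\cdot\mid a^*)$. The chain rule, positivity of $\Lambda$ and (11) give
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)=\mathbb E_{\mathsf P}\sum_t\mathrm{KL}\big(\Lambda(\cdot\mid a_t)\,\|\,\Lambda(\cdot\mid a^*)\big)\le C'\,\mathbb E_{\mathsf P}X .$$

Draw an independent uniform round $\tau$, and let $F=\{\min_aG_\theta(a,b_\tau)\le T^{-1/2}\}$. Under $\mathsf Q$, the action $b_\tau$ is independent of $\theta$, so (10) gives $\mathsf Q(F)=O(T^{-d/4})$. By Markov's inequality, either $\mathbb E_{\mathsf P}X\ge\sqrt T/2$ or $\mathsf P(F)\ge1/2$. In the second case, data processing gives
$$\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)\ge\tfrac12\ln\frac1{\mathsf Q(F)}-\ln2\ge\tfrac d8\ln T-O(1).$$
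In both cases the expected regret is $\Omega(\ln T)$.

For the upper bound, cut the image of the chart in Lemma 4(a) into $O(T^{d/2})$ cells of diameter $T^{-1/2}$. The channel has positive capacity. At any fixed rate below capacity, there are codes whose maximal error probability is exponentially small in their length (Gallager, 1968, Ch. 5). So $O(\ln T)$ rounds suffice to name the cell with error probability at most $1/T$. Playing optimally for a representative of the decoded cell then costs $O(1)$ in expectation. ∎
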